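# The Token-Graph Spectrum Determines the Optimal Error of Token Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free token reduction replaces $N$ tokens by $n$ and leaves the network unchanged. Tran et al. proposed that its accuracy is governed by the spectrum of a cosine graph on the tokens. We prove a quantitative form of this principle for the output of the network, with no assumption on the tokens.

For every token set and every budget $n$, the least achievable worst-case error over Lipschitz downstream maps equals, up to a universal constant, a spectral quantity $\theta_n$. It is the largest normalized eigenvalue tail among the cosine graphs produced by Lipschitz key maps. The lower bound holds even for methods that create new tokens, use signed sizes, or probe the downstream map adaptively. The upper bound is attained, at the same budget, by keeping a random subset of the original tokens with positive sizes.

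The characterization extends to deep softmax transformers, with constants independent of width and sequence length. A nearly quadratic-time rule comes within $O(\sqrt{\log n})$ of the optimum on every input. The main theorem also determines the optimal error of Monte Carlo integration of vector-valued Lipschitz maps on every separable metric measure space with finite first moment.

## 1 Introduction

The cost of a transformer grows with the number of tokens it carries, and many of these tokens are redundant. Token merging exploits this without retraining. ToMe [1] averages similar tokens and records the size of each merged token, so that later attention layers can weight it correctly. PiToMe [2] first protects isolated tokens by means of an energy score.

Tran et al. [2] also offered an explanation for why such methods work. They view merging as a coarsening of the cosine graph of the keys. Their theorem states that, as separated clusters of tokens become tight, the $\ell_1$ distance between the original and coarsened spectra tends to zero. This concerns one algorithm in one limit, and it does not involve the output of the network. The underlying question remains:

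*Given the tokens and a budget, how accurate can any reduction be, and does a spectrum determine the answer?*

In this work we answer the question for methods that do not inspect the downstream weights. A spectrum does determine the answer, provided one considers every key map that a later layer might apply. Our contributions are:

- **A spectral formula for the optimal error** (Theorem 1). It holds for each input separately, with universal constants and no slack in the budget.
- **An end-to-end guarantee** (Theorem 2). The same quantity governs deep transformers with proportional attention.
- **A fast rule** (Theorem 3). It keeps at most $n$ tokens and is within $O(\sqrt{\log n})$ of every competitor on every input.

## 2 Related Work

**Token Merging and Graph Coarsening.** The spectral distance used in [2] is due to Jin, Loukas and JaJa [3], and Chen et al. [4] relate such distances to kernel $k$-means. StructSAM [5] carries the analysis of [2] to segmentation models. Other recent analyses expand the output locally in the token measure [6], or bound the budget by a covering number [7]. We seek instead a quantity that bounds all methods from below and is attained.

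**Attention Coresets.** Liberty, Andoni and Kleiner [8] and Chen et al. [9] study how many key–value pairs one attention layer needs. Their bounds concern the worst data set and track the size of the logits closely. Ours concerns each data set and includes the token-wise layers, but treats the logit bound as a constant.

**Randomized Quadrature.** The closest work is that of Dereich, Müller-Gronbach and Ritter [10]. Let $q_n$ and $q_n^{(2)}$ be the $L^1$ and $L^2$ quantization errors of a measure. For scalar Lipschitz integrands, they bound the optimal randomized error by
$$e_n\ge \tfrac18\sqrt n\,\sup_{m\ge 4n}(q_{m-1}-q_m),\qquad e_{2n}\le 2q_n^{(2)}/\sqrt n .$$
These bounds agree in order in the classical finite-dimensional case, where the rate is $n^{-1/2-1/d}$ [11]; see [12] for upper bounds on regular metric spaces. They do not agree in general, and we know of no earlier matching bounds for arbitrary measures. We obtain such bounds for vector-valued integrands, which is the case that transformers require. Section 4.2 shows that $q_n/\sqrt n$ is not the right answer.

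**Techniques.** Hinrichs, Krieg, Novak and Vybíral [13] derive quadrature lower bounds from squared kernels, and our lower bound develops that idea. Positive quadratures controlled by eigenvalue tails are known for a fixed kernel [14]. We also use Bakhvalov's averaging method [11], the radii and greedy selection of Mettu and Plaxton [15], the interpolation between two solutions of Jain and Vazirani [16], and a regularized form of the Lewis-weight iteration of Cohen and Peng [17].

## 3 Methodology

### 3.1 Token Reduction Formulation

Let $X$ be a set of $N$ tokens in a metric space $M$, usually $\mathbb R^d$. Their sizes $\mu_x>0$ form a probability measure $\mu$. We assume $N>n\ge1$, since otherwise there is nothing to reduce. Let $\mathrm{Lip}$ be the set of 1-Lipschitz maps from $M$ to Euclidean spaces of any finite dimension.

A *reduction rule* is a random probability measure $\nu$ on $M$ with at most $n$ atoms. It may depend on anything upstream of the reduction. It is a *pruning rule* if all its atoms lie in $X$, so a pruning rule may assign new sizes. The error of a rule is
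$$\operatorname{err}(\nu)=\sup_{f\in\mathrm{Lip}}\Big(\mathbb E\,\Big|\int f\,d\nu-\int f\,d\mu\Big|^2\Big)^{1/2}. \tag{1}$$
This is the worst error of a token-wise layer followed by mean pooling. Theorem 2 adds attention and depth.

Let $e_n^{\rm pr}(\mu)$ and $e_n^{\rm red}(\mu)$ be the infima of (1) over pruning rules and over reduction rules. Let $e_n^{\rm all}(\mu)$ be the corresponding infimum over all measurable randomized algorithms that evaluate $f$ at no more than $n$ points of $M$. Such an algorithm may choose the points adaptively and process the values in any way. This covers every schedule that passes at most $n$ tokens to the next MLP and treats that MLP as a black box.

### 3.2 Energy-based Sampling

The following rule, for $M=\mathbb R^d$, takes a target error $\Theta>0$ as a parameter. Appendix C shows how to choose $\Theta$. Steps 1–3 are also used in the proof of the main theorem.

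**Step 1: Energy Radii.** Write $\bar B(x,r)$ for a closed ball. For a level $\sigma>0$, let
$$r_\sigma(x)=\min\{r: r\,\mu(\bar B(x,r))\ge\sigma\}.$$
Like the energy score of [2], this measures how crowded a token is. Scan $X$ in order of increasing $r_\sigma$, and select $x$ unless an already selected token lies within distance $5r_\sigma(x)$. Call the selected set $\mathcal N(\sigma)$.

**Step 2: Protected Tokens.** Put $\sigma_t=\Theta/\sqrt t$, and report failure if $|\mathcal N(\sigma_1)|>n$. Otherwise the inequality $|\mathcal N(\sigma_t)|\le n+1-t$ holds at $t=1$ and fails at $t=n+1$. Bisection therefore finds $t\in\{1,\dots,n\}$ with
$$|\mathcal N(\sigma_t)|\le j:=n+1-t\le|\mathcal N(\sigma_{t+1})|.$$
Set $\sigma=\sigma_{t+1}$ and $r=r_\sigma$. Choose $A\subseteq\mathcal N(\sigma)$ of size exactly $j$ that contains, for each point of $\mathcal N(\sigma_t)$, a nearest point of $\mathcal N(\sigma)$.

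**Step 3: Cores.** The *core* of $a\in A$ is $Z_a=X\cap\bar B(a,2r(a))$, and its mass is $m_a$. The cores are disjoint. A core is *light* if $m_a\le4\sigma/r(a)$, and *heavy* otherwise.

For each light core, independently draw $b_a\in Z_a$ with probability proportional to size, and move all the mass of the core to $b_a$. For a heavy core, put $b_a=a$ and move nothing. Call the resulting measure $\tilde\mu$, and let $B=\{b_a:a\in A\}$.

**Step 4: Tracking Token Sizes.** Let $w=\int\operatorname{dist}(\cdot,B)\,d\tilde\mu$. If $w=0$, return $\tilde\mu$. Otherwise put $\tau=4w/t$ and assign each token $x$ to a nearest point of $B$, at distance $d_x$.

Divide each cell into groups of cost $\sum\pi_xd_x\le\tau$, where $\pi_x$ is the mass of $x$ in the group. A token's mass may be split between groups, so we can arrange that all but one group per cell have cost exactly $\tau$. In a group of mass $m$, call $x$ *near* if $d_x\le2\tau/m$, and *far* otherwise. Make the following independent draws in each group:

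- Draw at most one far token, choosing $x$ with probability $\pi_xd_x/\tau$. Give it size $\tau/d_x$.
- Draw one near token with probability proportional to $\pi$. Give it the rest of the mass $m$.

If more than $t/2$ far tokens are drawn in total, repeat all the draws of this step.

### 3.3 Connection to the Spectrum of the Token Graph

**Definition 1 (Token Graph of a Key Map).** For a map $g$ from $M$ to a Euclidean space, define the weighted cosine matrix
$$\mathbf K_g[x,y]=\sqrt{\mu_x|g(x)|\,\mu_y|g(y)|}\;\cos(g(x),g(y)),\qquad x,y\in X,$$
with zero entries where $g$ vanishes. Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be its eigenvalues, and put
$$\mathrm{SD}_j(g)=\sum_{i>j}\lambda_i .$$

Thus $\mathrm{SD}_j(g)$ is the $\ell_1$ distance from this spectrum to the nearest spectrum with at most $j$ nonzero entries. Every coarsening to $j$ nodes loses at least this much. The distance in [2] is also an $\ell_1$ distance of spectra, but it uses a normalized Laplacian and a particular coarsening.

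**Definition 2 (Spectral Tail).**
$$\theta_n(\mu)=\sup_{g\in\mathrm{Lip}}\ \min_{0\le j\le n}\frac{\mathrm{SD}_j(g)}{\sqrt{n+1-j}} .$$

**Theorem 1 (Spectral Characterization).** *There is a universal constant $C$ such that, for every $M$, $\mu$ and $n$,*
$$\tfrac1{12}\,\theta_n(\mu)\le e_n^{\rm all}(\mu)\le e_n^{\rm red}(\mu)\le e_n^{\rm pr}(\mu)\le C\,\theta_n(\mu).$$
*The same holds for every Borel probability measure with finite first moment on a separable metric space, with $X$ its support.*

Intuitively, $j$ tokens are spent on the leading eigenvalues, and the others sample the remaining spectral mass at the Monte Carlo rate. The supremum over key maps cannot be dropped. For tokens on a circle, the identity map gives a matrix of rank two, yet $\theta_n>0$ whenever $N>n$.

One part of the theorem is elementary. Moving each atom to its nearest token and testing with $f=\operatorname{dist}(\cdot,X)$ gives $e_n^{\rm pr}\le2e_n^{\rm red}$. The substance lies in the formula and in the comparison with $e_n^{\rm all}$.

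We now add attention. Given weighted tokens $\pi$, a block with proportional attention sends a token $x$ to
$$T(x;\pi)=\Psi\Big(x+\sum_{h=1}^H\frac{\int e^{\langle q_h(x),k_h(y)\rangle}v_h(y)\,d\pi(y)}{\int e^{\langle q_h(x),k_h(y)\rangle}\,d\pi(y)}\Big).$$
Fix $L,H,\Lambda\ge1$ and $R>0$. Let $\mathcal T$ be the class of networks with $L$ such blocks, of arbitrary widths, followed by mean pooling. We require $\Psi,q_h,k_h,v_h$ to be $\Lambda$-Lipschitz and $|q_h|,|k_h|,|v_h|\le R$. Layer normalization provides bounds of the latter kind.

**Theorem 2 (Deep Transformers).** *There is $C_1=C_1(L,H,\Lambda,R)$ such that every pruning rule $\nu$ and every $\mathsf F\in\mathcal T$ satisfy*
$$\big(\mathbb E|\mathsf F(\nu)-\mathsf F(\mu)|^2\big)^{1/2}\le C_1\operatorname{err}(\nu).$$
*The same bound holds for the largest error in the final embedding of a retained token. Consequently, with the infimum taken over all reduction rules,*
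$$\tfrac1{12}\theta_n(\mu)\le\inf_\nu\sup_{\mathsf F\in\mathcal T}\big(\mathbb E|\mathsf F(\nu)-\mathsf F(\mu)|^2\big)^{1/2}\le CC_1\theta_n(\mu).$$

**Theorem 3 (A Fast Rule).** *For $M=\mathbb R^d$, the rule of Section 3.2, with $\Theta$ chosen as in Appendix C, keeps at most $n$ tokens and has error $O(\sqrt{\log 2n})\,\theta_n(\mu)$. Its expected number of arithmetic operations is $O(N^2d+N^2\log N\log\log\gamma)$, where*
$$\gamma=2+\frac{\operatorname{diam}X}{\min_x\mu_x\cdot\min_{x\ne y}|x-y|}.$$

## 4 Consequences

### 4.1 Deterministic Rules

Let $q_n=\inf_{|B|\le n}\int\operatorname{dist}(\cdot,B)\,d\mu$. Testing a deterministic rule against the distance to its own atoms shows that its error is at least $q_n$. This applies to ToMe and PiToMe.

**Corollary 1.** *For every $\mu$ on $\mathbb R^d$, every deterministic rule $\nu_0$ with $n$ tokens and every integer $s\ge0$, some pruning rule with at most $n+s$ tokens has error at most $9\operatorname{err}(\nu_0)/\sqrt{s+1}$.*

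*Proof.* Apply Step 4 to $\mu$ with $B=\operatorname{supp}\nu_0$ and $t=s+1$. Then $w\le\operatorname{err}(\nu_0)$, and Lemma 4 in Appendix C gives the bound. ∎

This is a version of the upper bound in [10] with positive sizes and first moments.

### 4.2 Spectrum versus Clustering

Let $\mu$ be uniform on $\{\pm d^{-1/2}\}^d$, where $d$ is a large multiple of $10$, and let $n=2^{d/2}=\sqrt N$.

| Rule with $n$ tokens | Error |
|---|---|
| Any deterministic rule | at least $1/4$ |
| Any partition into $n$ groups, each replaced independently by a uniformly random member | at least $1/(4\sqrt n)$ |
| An optimal rule | of order $1/\sqrt{n\log n}$ |

*First row.* Tokens in a ball of radius $0.3$ differ in at most $0.09d$ coordinates, so the ball holds at most $2^{0.47d}$ of them. Hence $n$ such balls cover a vanishing fraction of $X$, and $q_n\ge1/4$.

*Second row.* For $f(x)=x$, the squared error is
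$$\sum_Gm_G^2\operatorname{Var}_G\ge\frac1n\Big(\sum_Gm_G\sqrt{\operatorname{Var}_G}\Big)^2\ge \frac{q_n^2}n,$$
where $m_G$ and $\operatorname{Var}_G$ are the mass and variance of group $G$.

*Third row.* The Walsh coefficients of any $g\in\mathrm{Lip}$ satisfy $\sum_S|S|\,|\hat g(S)|^2\le1$. Those with $|S|<d/10$ span a space $V$ of dimension $j\le2^{0.47d}\le n/2$, and $\int\operatorname{dist}(g,V)^2d\mu\le10/d$. Inequality (2) below gives $\theta_n\le\sqrt{20/(nd)}$.

Conversely, mapping the tokens to orthogonal vectors of length $\sqrt{2/d}$ is 1-Lipschitz, and this map extends to $\mathbb R^d$ by Kirszbraun's theorem. It gives $\theta_n\ge\sqrt{2/d}\,(1-n/N)/\sqrt{n+1}$. Theorem 1 completes the argument.

## 5 Conclusion

The best worst-case accuracy of training-free token reduction is a spectral quantity, for every input and every budget. Random selection with suitable sizes attains it. Synthetic tokens, signed sizes and adaptive probing improve on it by at most a constant factor.

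**Limitations and Future Works.** The guarantees are worst-case over the downstream network, so they do not rank methods on a particular trained model. We report no experiments. The hard networks may be much wider than their input, and we do not characterize the error for scalar integrands. The constants are large: our proof gives $C=5\cdot10^8$, and $C_1$ is exponential in the depth and the logit bound. The optimal rule comes from a minimax argument, and we do not know whether it can be matched in nearly quadratic time.

---

# Supplement

## A Proof of Theorem 1

### A.1 Sketch of Proof

Write $J(v)=vv^\top/|v|$, with $J(0)=0$. The nonzero eigenvalues of $\mathbf K_g$ are those of $\Sigma_g=\int J(g)\,d\mu$. By Ky Fan's principle,
$$\mathrm{SD}_j(g)=\min_{\dim V\le j}\int\frac{\operatorname{dist}(g,V)^2}{|g|}\,d\mu\le\min_{\dim V\le j}\int\operatorname{dist}(g,V)\,d\mu. \tag{2}$$
In particular, $\theta:=\theta_n(\mu)\le\operatorname{diam}X$. Also $\theta>0$, because small disjoint bump functions send the tokens to linearly independent vectors.

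The proof rests on three propositions.

1. Proposition 1 gives the lower bound. It uses the fact that a combination of $n$ values of $J(g)$ has rank at most $n$.
2. Proposition 2 shows that collapsing the light cores is cheap. Each core accounts for one large eigenvalue, and the variance inside the cores accounts for more.
3. Proposition 3 controls the remaining tokens. If they carried much spectral mass, a suitable key map would spread it over too many eigenvalues.

A Carathéodory argument and the minimax theorem then give the upper bound.

**Proposition 1.** *Let $g\in\mathrm{Lip}$ and $\vartheta=\min_{j\le n}\mathrm{SD}_j(g)/\sqrt{n+1-j}$. There is a 2-Lipschitz map $F$ from $M$ to a Euclidean space such that, for all $y_1,\dots,y_n\in M$,*
$$\operatorname{dist}\Big(\int F\,d\mu,\ \operatorname{span}\{F(y_1),\dots,F(y_n)\}\Big)\ge\vartheta/6 .$$

In the next two propositions $M$ is Euclidean, and we use the notation of Section 3.2. Let $v_a=\mathbb E|x-y|^2$, where $x,y$ are drawn independently from $\mu$ conditioned on $Z_a$. Let $Y$ be the set of tokens outside all light cores, and put $C_0=30000$.

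**Proposition 2.** *If $\Theta\ge12\theta$, then Step 2 does not fail, at most $400t$ cores are heavy, and*
$$\sum_{a\in A}v_a/r(a)^2\le50t. \tag{3}$$

**Proposition 3.** *Let $k\ge1$ be an integer and let $\Theta\ge200\sqrt k\,\theta$. Let $h$ be a 1-Lipschitz map from $Y$ to a Euclidean space such that*
$$|h|\le2\operatorname{dist}(\cdot,A)\qquad\text{and}\qquad\sum_{x\in Y}\mu_xJ(h(x))\preceq4^k\sigma I.$$
*Then $\sum_{x\in Y}\mu_x|h(x)|\le C_0\sigma t$.*

The essential point is that $C_0$ does not depend on $k$.

We use three lemmas, which are proved in Section A.6. For a positive semidefinite matrix $\Sigma$, define
$$D_s(\Sigma)=\sum_i\min\{\lambda_i(\Sigma)/s,\,1\}.$$
This is additive over orthogonal blocks, increasing in $\Sigma$ and decreasing in $s$. Since $\min\{2z,1\}\ge2z-z^2$,
$$D_{s/2}(\Sigma)\ge2\operatorname{tr}\Sigma/s-\operatorname{tr}(\Sigma^2)/s^2. \tag{4}$$

**Lemma 1 (Counting).** *Let $M$ be Euclidean, let $X'\subseteq X$, and let $g$ be a $\Lambda$-Lipschitz map from $X'$ to a Euclidean space. Then*
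$$D_s\Big(\sum_{x\in X'}\mu_xJ(g(x))\Big)\le n+\max\{1,(\Lambda\theta/s)^2\}.$$

**Lemma 2 (Flattening).** *Given finitely many vectors $h_x$, weights $\mu_x>0$ and $\tau>0$, there are a linear contraction $T$ and a subspace $V$ such that, with $W=\sum\mu_x|Th_x|$,*
$$\sum\mu_xJ(Th_x)\preceq\tau I,\qquad\dim V\le2W/\tau,\qquad\sum\mu_x\operatorname{dist}(h_x,V)\le\sqrt2\,W .$$

**Lemma 3 (Carathéodory near a Subspace).** *Let $\pi$ be a finitely supported probability measure on a Euclidean space. Let $E$ be an affine subspace of dimension $n-s$, where $s\ge1$, and let $w=\int\operatorname{dist}(\cdot,E)\,d\pi$. Then some probability measure $\nu$ on at most $n$ atoms of $\pi$ satisfies $|\int x\,d(\nu-\pi)|\le15w/\sqrt s$.*

### A.2 Proof of Proposition 1

Assume $\vartheta>0$. Let $j$ attain the minimum, and put $t=n+1-j$, so that $\mathrm{SD}_j(g)=\vartheta\sqrt t$. Minimality gives $\lambda_j\ge\vartheta(\sqrt{t+1}-\sqrt t)$ when $j\ge1$. It also gives $\lambda_{j+1}\le\vartheta(\sqrt t-\sqrt{t-1})$, which is trivial for $t=1$. Therefore
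$$\lambda_j^2\ge\frac{\vartheta^2}{6t}\ \ (j\ge1),\qquad\lambda_{j+1}\le\frac{\vartheta}{\sqrt t},\qquad(t-1)\lambda_{j+1}\le\frac{\vartheta\sqrt t}2. \tag{5}$$

Work in an eigenbasis of $\Sigma=\Sigma_g$, and let $P$ project onto the coordinates $i>j$. With the Frobenius norm on matrices, define
$$F(x)=\Big(J(g(x)),\ t^{-1/2}\operatorname{tr}\big(PJ(g(x))\big)\Big).$$
If $c=\cos(v,v')$, then
$$\|J(v)-J(v')\|_F^2=(|v|-|v'|)^2+2|v||v'|(1-c^2)\le2|v-v'|^2.$$
The function $\operatorname{tr}(PJ(v))=|Pv|^2/|v|$ has squared gradient $4z-3z^2\le4/3$, where $z=|Pv|^2/|v|^2$. So $F$ is 2-Lipschitz.

Let $S=\sum_{i\le n}c_iJ(g(y_i))$ with real $c_i$, and put $\Delta=\Sigma-S$. Suppose for contradiction that
$$\varepsilon^2:=\|\Delta\|_F^2+(\operatorname{tr}P\Delta)^2/t\le\vartheta^2/36.$$
Let $Q$ be the orthogonal projection onto the range of $S$. Then $\operatorname{tr}Q\le n$ and $(I-Q)\Delta=(I-Q)\Sigma$, so
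$$\sum_i\lambda_i^2(1-Q_{ii})=\|(I-Q)\Delta\|_F^2\le\varepsilon^2.$$
By (5), $\sum_{i\le j}(1-Q_{ii})\le t/6$. Hence
$$q:=\sum_{i>j}Q_{ii}=\|PQ\|_F^2\le t-1+t/6.$$
Using (5) again,
$$\operatorname{tr}(P(I-Q)\Sigma)=\sum_{i>j}\lambda_i(1-Q_{ii})\ge\vartheta\sqrt t-\lambda_{j+1}q\ge\frac{\vartheta\sqrt t}3.$$
On the other hand, Cauchy–Schwarz bounds the same quantity by
$$\operatorname{tr}(P\Delta)-\operatorname{tr}(PQ\Delta)\le\varepsilon\sqrt{t+q}\le\frac\vartheta6\sqrt{\frac{13t}6}<\frac{\vartheta\sqrt t}3.$$
This is a contradiction. ∎

### A.3 Proof of Proposition 2

We first record four properties of Step 1, valid at any level $\sigma$, with $r=r_\sigma$.

- **(N1)** The closed ball of radius $r(x)$ about $x$ has mass at least $\sigma/r(x)$. The open ball has mass at most $\sigma/r(x)$.
- **(N2)** $\operatorname{dist}(x,\mathcal N(\sigma))\le5r(x)$ for every $x\in X$.
- **(N3)** Distinct $a,a'\in\mathcal N(\sigma)$ satisfy $|a-a'|>5\max\{r(a),r(a')\}$.
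- **(N4)** If $a\in\mathcal N(\sigma)$, $x\in X$ and $|x-a|\le2r(a)$, then $r(x)\ge r(a)/2$.

The first three follow from the definitions. If (N4) failed, some token selected no later than the scan of $x$, and hence before $a$, would lie within $5r(x)+2r(a)<5r(a)$ of $a$. Then $a$ would not have been selected.

**Step 2 does not fail.** At level $\sigma_1=\Theta$, map each ball $\bar B(a,r_\Theta(a))$ with $a\in\mathcal N(\Theta)$ to $r_\Theta(a)e_a$, where the $e_a$ are orthonormal. This map is 1-Lipschitz by (N3), and it extends to $M$ by Kirszbraun's theorem. By (N1) it has at least $|\mathcal N(\Theta)|$ eigenvalues of size at least $\Theta$. If there were $n+1$ of them, Definition 2 would give $\theta\ge\Theta$, which is false.

From now on $t,j,\sigma,r$ are those of Step 2. Since $\sigma^2\ge\Theta^2/(2t)$, Lemma 1 gives
$$D_{\sigma/2}\Big(\sum_{x\in X'}\mu_xJ(g(x))\Big)\le n+t\le j+2t \tag{6}$$
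whenever $g$ is $\Lambda$-Lipschitz on $X'\subseteq X$ and $\Theta\ge3\Lambda\theta$.

**Proof of (3).** For $x\in Z_a$, let $g(x)=(r(a),x-a)$, placed in the $a$-th of $j$ orthogonal copies of $\mathbb R\oplus M$. Then $r(a)\le|g|\le\sqrt5\,r(a)$ on $Z_a$. By (N3), the cores of $a$ and $a'$ are more than $\max\{r(a),r(a')\}$ apart. So $g$ is 4-Lipschitz.

Let $U_a$ be the mean of $gg^\top/|g|^2$ over $Z_a$, which has trace one. By (N1), the $a$-th block of $\sum\mu_xJ(g(x))$ dominates $m_ar(a)U_a\succeq\sigma U_a$. By (4), its contribution to $D_{\sigma/2}$ is at least
$$2-\operatorname{tr}(U_a^2)=1+\mathbb E\sin^2\angle(g(x),g(y))\ge1+\frac{v_a}{25r(a)^2}.$$
The last step uses Lagrange's identity, which gives
$$|g(x)|^2|g(y)|^2-\langle g(x),g(y)\rangle^2\ge r(a)^2|x-y|^2.$$
Summing over $a$ and applying (6) proves (3).

**Heavy cores.** By (N4) and (N1), an open ball of radius $r(a)/2$ about a point of $Z_a$ has mass at most $2\sigma/r(a)$. For a heavy core this is less than $m_a/2$, so $v_a\ge r(a)^2/8$. By (3), at most $400t$ cores are heavy. ∎

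We note two facts about Step 3. First, its draws are independent and unbiased. So whenever (3) holds, every $f\in\mathrm{Lip}$ satisfies
$$\mathbb E\Big|\int f\,d(\tilde\mu-\mu)\Big|^2\le\sum_{a\text{ light}}\frac{m_a^2v_a}2\le400\sigma^2t\le(20\Theta)^2. \tag{7}$$
Second, $|a-b_a|\le|x-a|$ for all $x\in Y$ and $a\in A$. So in every outcome,
$$\operatorname{dist}(x,B)\le2\operatorname{dist}(x,A)\qquad(x\in Y). \tag{8}$$

### A.4 Proof of Proposition 3

Put $\bar r=r_{2\sigma}$. The choice of $A$, property (N2) and the bound $\sigma_t\le2\sigma$ give
$$\operatorname{dist}(x,A)\le2\operatorname{dist}(x,\mathcal N(\sigma_t))+\operatorname{dist}(x,\mathcal N(\sigma))\le15\bar r(x).$$
Discard the points of $Y$ at which $h$ vanishes. Write $h(x)=\rho_xu_x$ with $|u_x|=1$, and put $W=\sum_{x\in Y}\mu_x\rho_x$. Then $\rho$ is 1-Lipschitz and $0<\rho_x\le30\bar r(x)$.

**The key map.** Define
$$\kappa(x,y)=\frac{2\rho_x\rho_y}{\rho_x^2+\rho_y^2+60^2|x-y|^2}=2\rho_x\rho_y\int_0^\infty e^{-s\rho_x^2}e^{-s\rho_y^2}e^{-60^2s|x-y|^2}\,ds.$$
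This is the familiar kernel $1/\cosh(\text{distance})$ of the hyperbolic upper half-space. The integral shows that $\kappa$ is positive semidefinite, and so is $\kappa^k$ by Schur's product theorem. Since $\kappa(x,x)=1$, there are unit vectors $\Phi_x$ with $\langle\Phi_x,\Phi_y\rangle=\kappa(x,y)^k$.

On $Y$, put $g(x)=h(x)\otimes\Phi_x$. For each light core, put $g=r(a)e_a$ on $X\cap\bar B(a,r(a))$, where the $e_a$ are orthonormal and orthogonal to $g(Y)$.

**Its Lipschitz constant.** For $x,y\in Y$,
$$\begin{aligned}|g(x)-g(y)|^2&=|h(x)-h(y)|^2+2\langle h(x),h(y)\rangle(1-\kappa^k)\\&\le|x-y|^2+2k\rho_x\rho_y(1-\kappa)\\&\le|x-y|^2+k\big((\rho_x-\rho_y)^2+60^2|x-y|^2\big)\le61^2k\,|x-y|^2.\end{aligned}$$
Now let $x\in Y$ and $y\in\bar B(a,r(a))$, with $Z_a$ light. Then $|x-y|\ge|x-a|/2\ge r(a)$, so
$$|g(x)-g(y)|^2=\rho_x^2+r(a)^2\le17|x-y|^2.$$
Between two light cores, $g$ is 1-Lipschitz by (N3). Hence $g$ is $61\sqrt k$-Lipschitz, and (6) applies.

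**Its spectrum.** The block $\Sigma=\sum_{x\in Y}\mu_xJ(g(x))$ has trace $W$, and
$$\operatorname{tr}(\Sigma^2)=\sum_{x\in Y}\mu_x\rho_x\sum_{y\in Y}\mu_y\rho_y\langle u_x,u_y\rangle^2\kappa(x,y)^{2k}.$$
We split the inner sum into two parts.

*Case 1: $|x-y|<\bar r(x)$.* These $y$ have $\rho_y\le31\bar r(x)$, and their total mass is at most $2\sigma/\bar r(x)$ by (N1). They contribute at most $62\sigma$.

*Case 2: $|x-y|\ge\bar r(x)$.* The denominator of $\kappa$ is at least $120\rho_y|x-y|$, so $\kappa\le\rho_x/(60|x-y|)\le1/2$. These $y$ contribute at most
$$4^{-k}\,u_x^\top\Big(\sum_{y}\mu_yJ(h(y))\Big)u_x\le\sigma.$$

Thus $\operatorname{tr}(\Sigma^2)\le63\sigma W$, and (4) gives
$$D_{\sigma/2}(\Sigma)\ge D_{63\sigma/2}(\Sigma)\ge\frac W{63\sigma}.$$
Each light core contributes a further $1$, by (N1), and there are at least $j-400t$ light cores. Now (6) yields
$$j-400t+\frac W{63\sigma}\le j+2t.$$
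Therefore $W\le63\cdot402\,\sigma t\le C_0\sigma t$. ∎

### A.5 Completion of the Proof

**Lower bound.** Take $F$ from Proposition 1, and let $f=UF/2\in\mathrm{Lip}$, where $U$ is a Haar-random orthogonal matrix. By Fubini's theorem, it suffices to bound the mean squared error of a deterministic algorithm on this random $f$.

Given the first $i$ answers, $U$ is uniform on a coset of the subgroup that fixes $F(y_1),\dots,F(y_i)$. This follows by induction, since each query is determined by the earlier answers.

Let $R$ be the identity on the span of $F(y_1),\dots,F(y_n)$ and minus the identity on its orthogonal complement. Given all the answers, $U$ and $UR$ have the same distribution. By Proposition 1, the two integrals $\frac12U\int F\,d\mu$ and $\frac12UR\int F\,d\mu$ are at least $\vartheta/6$ apart. So the conditional mean squared error is at least $(\vartheta/12)^2$. Taking the supremum over $g$ gives $e_n^{\rm all}\ge\theta/12$.

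**Reduction of the upper bound to one map.** Fix $x_0\in X$. Let $\mathcal K$ be the closure of the set of Gram matrices of $(f(x)-f(x_0))_{x\in X}$, for $f\in\mathrm{Lip}$. It is compact. It is also convex, because $\sqrt\alpha f_1\oplus\sqrt{1-\alpha}f_2\in\mathrm{Lip}$ whenever $f_1,f_2\in\mathrm{Lip}$.

Let $\mathcal C$ be the convex hull of the matrices $(\nu-\mu)(\nu-\mu)^\top$, where $\nu$ ranges over probability vectors on $X$ with at most $n$ nonzero entries. This set is compact too. The minimax theorem gives
$$(e_n^{\rm pr})^2=\min_{Z\in\mathcal C}\max_{K\in\mathcal K}\operatorname{tr}(ZK)=\sup_{f\in\mathrm{Lip}}\min_\nu\Big|\int f\,d(\nu-\mu)\Big|^2.$$
Pushing $\mu$ forward by $f$ does not increase $\theta_n$, and a measure on $f(X)$ lifts to $X$ with the same number of atoms. If $|f(X)|\le n$, the minimum is zero. We may therefore assume that $M$ is Euclidean and that $f$ is the identity.

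**Upper bound for the identity.** Run Steps 1–3 with $\Theta=600\theta$. By Proposition 2 and (7), we can fix an outcome with $|\int x\,d(\tilde\mu-\mu)|\le20\Theta$.

For $x\in Y$, let $h_x$ be $x$ minus its orthogonal projection onto the affine hull of $B$. Apply Lemma 2 with $\tau=4^9\sigma$. The map $x\mapsto Th_x$ is 1-Lipschitz, and $|Th_x|\le2\operatorname{dist}(x,A)$ by (8). Proposition 3 with $k=9$ gives $W\le C_0\sigma t$. Hence
$$\dim V\le2C_0t/4^9<t/4.$$

Let $E=\operatorname{aff}(B)+V$. Since $n=j+t-1$, the integer $s=n-\dim E$ is at least $3t/4$, and in particular it is positive. All the mass of $\tilde\mu$ outside $Y$ lies in $B$, so
$$\int\operatorname{dist}(\cdot,E)\,d\tilde\mu\le\sqrt2\,C_0\sigma t.$$
Lemma 3 now gives a probability measure $\nu$ on at most $n$ tokens such that
$$\Big|\int x\,d(\nu-\mu)\Big|\le20\Theta+25C_0\sigma\sqrt t\le(20+25C_0)\Theta\le5\cdot10^8\,\theta .$$

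**General measures.** Approximate $\mu$ in the Wasserstein distance $W_1$ by measures $\mu'$ on finite subsets of its support. The error of any algorithm changes by at most $W_1(\mu,\mu')$. The first integrand in (2) is $(2/\sqrt3)$-Lipschitz, as computed in Section A.2, so $\theta_n$ changes by at most $(2/\sqrt3)W_1(\mu,\mu')$. Both bounds pass to the limit. ∎

### A.6 Proofs of Technical Results

**Proof of Lemma 1.** Kirszbraun's theorem extends $g$ to $M$ with the same Lipschitz constant, and adding the tokens outside $X'$ can only increase the eigenvalues. Suppose the left-hand side equals $n+u$ with $u\ge1$. Then, for every $j\le n$,
$$\mathrm{SD}_j(g)\ge s(n+u-j)\ge s\sqrt{u(n+1-j)}.$$
Since $\Sigma_{g/\Lambda}=\Sigma_g/\Lambda$, Definition 2 gives $s\sqrt u\le\Lambda\theta$. ∎

**Proof of Lemma 2.** Discard the zero vectors. For a positive vector $\rho$, put
$$S=\sum_x\mu_xh_xh_x^\top/\rho_x,\qquad T=(I+S/\tau)^{-1/2}.$$
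Suppose each entry of $\rho$ changes by a factor in $[e^{-\varepsilon},e^{\varepsilon}]$. Then the quadratic forms of $I+S/\tau$ and of its inverse change by such factors. So $\rho\mapsto(|Th_x|)_x$ is a $\frac12$-contraction for the metric $\|\log\rho-\log\rho'\|_\infty$, and it has a fixed point.

At the fixed point, $\sum\mu_xJ(Th_x)=TST$. This matrix has trace $W$. Its eigenvalues are $s/(1+s/\tau)<\tau$, where $s$ runs over the eigenvalues of $S$.

Let $V$ be spanned by the eigenvectors with $s>\tau$. On $V$ we have $TST\succeq(\tau/2)I$, which gives $\dim V\le2W/\tau$. On $V^\perp$ we have $T^2\succeq I/2$, which gives $\operatorname{dist}(h_x,V)\le\sqrt2\,|Th_x|$. ∎

**Proof of Lemma 3.** Put $e=\dim E$. Write $x=p_x+z_x$, where $p_x$ is the orthogonal projection of $x$ onto $E$.

*Case 1: $s\le7$.* Minimize $\int|z|\,d\nu$ over the probability measures on $\operatorname{supp}\pi$ with $\int p\,d\nu=\int p\,d\pi$. An optimal vertex has at most $e+1\le n$ atoms. Its error is at most $2w\le15w/\sqrt s$.

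*Case 2: $s\ge8$.* Start from $\nu=\pi$. Suppose that $\nu$ has $e+u$ atoms, with $u>s$, and that $\int|z|\,d\nu=w$. The matrix $\int J(z)\,d\nu$ has trace $w$. Let $P$ project onto its top $\lfloor u/4\rfloor$ eigenvectors, or onto the whole space if the dimension is smaller. Its other eigenvalues are at most $4w/u$.

Choose a vertex $\xi$ of the symmetric polytope
$$\Big\{\xi\in[-1,1]^{\operatorname{supp}\nu}:\ \sum_x\nu_x\xi_x\,(1,\ p_x,\ |z_x|,\ Pz_x)=0\Big\}.$$
There are at most $e+2+u/4$ independent equations, so at least $u/2$ coordinates of $\xi$ equal $\pm1$. After replacing $\xi$ by $-\xi$ if necessary, at least $u/4$ of them equal $-1$.

Replace $\nu_x$ by $(1+\xi_x)\nu_x$. This preserves the total mass and $\int|z|\,d\nu$, and it reduces $u$ to at most $3u/4$. The mean moves by $\sum\nu_x\xi_xz_x$, which lies in $\ker P$. For a unit vector $y\in\ker P$,
$$\sum_x\nu_x\xi_x\langle z_x,y\rangle\le\Big(\sum_x\nu_x|z_x|\Big)^{1/2}\Big(\sum_x\nu_x\,y^\top J(z_x)y\Big)^{1/2}\le\frac{2w}{\sqrt u}.$$
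Repeat until $u\le s$. The total displacement is at most $\frac{2w}{\sqrt s}\sum_{i\ge0}(3/4)^{i/2}\le15w/\sqrt s$. ∎

## B Proof of Theorem 2

Let $z_\ell(x)$ and $\hat z_\ell(x)$ be the embeddings of $x\in X$ after $\ell$ blocks, when the input measure is $\mu$ and $\nu$ respectively. Put $\varepsilon_\ell=\max_x|z_\ell(x)-\hat z_\ell(x)|$, so that $\varepsilon_0=0$.

**Moving the tokens.** Suppose the logits of a head change by at most $\eta$ and its values by at most $\eta'$. Differentiating the softmax shows that the output of the head changes by at most $R\eta+\eta'$. So moving every token by at most $\varepsilon$, with sizes fixed, changes the output of a block by at most $\Lambda_1\varepsilon$, where
$$\Lambda_1=\Lambda\big(1+H\Lambda(1+2R^2)\big).$$
The same estimate shows that $z_\ell$ is $\Lambda_1^\ell$-Lipschitz.

**Changing the sizes.** Let $\varphi(k)=\bigoplus_{i\ge0}k^{\otimes i}/\sqrt{i!}$ be the standard feature map, so that $\langle\varphi(q),\varphi(k)\rangle=e^{\langle q,k\rangle}$. On the ball of radius $R$, it has norm at most $e^{R^2/2}$ and Lipschitz constant at most $e^{R^2/2}\sqrt{1+R^2}$.

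For head $h$ of block $\ell+1$, define
$$f_h(y)=\varphi\big(k_h(z_\ell(y))\big)\otimes\big(1,v_h(z_\ell(y))\big),\qquad\eta_h=\Big|\int f_h\,d(\nu-\mu)\Big|.$$
The map $f_h$ does not depend on $\nu$, and its values on $X$ span a finite-dimensional space. Extending it by Kirszbraun's theorem and applying (1), we obtain
$$(\mathbb E\eta_h^2)^{1/2}\le\Lambda\Lambda_1^\ell\,e^{R^2/2}(2+R^2)\operatorname{err}(\nu).$$

Now replace the sizes $\mu$ by $\nu$ while keeping the embeddings $z_\ell$. For all queries at once, the pair consisting of the denominator and numerator of head $h$ changes by at most $e^{R^2/2}\eta_h$. The denominator is at least $e^{-R^2}$, and the quotient has norm at most $R$. Combining this with the effect of moving the tokens,
$$\varepsilon_{\ell+1}\le\Lambda_1\varepsilon_\ell+\Lambda\sqrt{1+R^2}\,e^{3R^2/2}\sum_h\eta_h .$$
The error of the pooled output is at most $\varepsilon_L+|\int z_L\,d(\nu-\mu)|$. Minkowski's inequality gives both claimed bounds, with
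$$C_1=\Lambda_1^L+LH\Lambda^2\Lambda_1^{L-1}(2+R^2)^{3/2}e^{2R^2}.$$

For the lower bound, set every $v_h=0$. Let the first $\Psi$ be any $f\in\mathrm{Lip}$, and let the others be the identity. Then $\mathsf F(\nu)=\int f\,d\nu$, and Theorem 1 completes the proof. ∎

The upper bound also holds if a class token or a prompt is appended to both inputs with the same sizes. These extra tokens cancel in $\nu-\mu$, and one includes them in the maximum defining $\varepsilon_\ell$.

## C Proof of Theorem 3

**Lemma 4 (Rounding).** *For any finitely supported probability measure $\tilde\mu$, any set $B$ of $j$ points and any integer $t\ge1$, Step 4 returns at most $j+t-1$ atoms of $\tilde\mu$. Its error relative to $\tilde\mu$ is at most $9w/\sqrt t$.*

*Proof.* There are at most $j+w/\tau=j+t/4$ groups. Consider one with center $b$, mass $m$ and cost $c\le\tau$. By Markov's inequality, its near tokens have mass at least $m/2$. A far token receives size less than $m/2$, so all sizes are positive. The output $\nu_G$ of the group has mass $m$ and expectation $\pi$.

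If $y$ is the near token drawn, then every $f\in\mathrm{Lip}$ satisfies
$$\Big|\int(f-f(b))\,d\nu_G\Big|\le md_y+\tau\,\mathbf 1\{\text{a far token is drawn}\}.$$
We have $\mathbb E\,d_y^2\le(2\tau/m)\cdot c/(m/2)$, and a far token is drawn with probability at most $c/\tau$. So the second moment is at most $8\tau c+2\tau c=10\tau c$. By independence, the total mean squared error is at most $10\tau w=40w^2/t$.

The expected number of far draws is at most $t/4$, so a trial is accepted with probability at least $1/2$. Conditioning on acceptance at most doubles the mean squared error, and $\sqrt{80}<9$. An accepted trial has at most $j+3t/4<j+t$ atoms. ∎

**Choice of $\Theta$.** Call $\Theta$ *good* if Step 2 does not fail, (3) holds, and
$$\sum_{x\in Y}\mu_x\operatorname{dist}(x,A)\le C_0\sigma t. \tag{9}$$
These conditions are deterministic and can be checked directly. For good $\Theta$, inequality (8) gives $w\le2C_0\sigma t$ in every outcome of Step 3. By (7) and Lemma 4, the rule then has at most $j+t-1=n$ tokens and error at most $(20+18C_0)\Theta$.

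Let $k=\lceil\log_4(2C_0n)\rceil$. We claim that every $\Theta\ge200\sqrt k\,\theta$ is good. By Proposition 2, only (9) needs proof. If (9) failed, we could choose $0<c\le1$ so that the scalar map $h=c\operatorname{dist}(\cdot,A)$ satisfies
$$C_0\sigma t<\sum_{x\in Y}\mu_xh(x)\le2C_0\sigma t\le4^k\sigma.$$
For a scalar map $J(h)=|h|$, so this contradicts Proposition 3.

In particular, every $\Theta\ge200\sqrt k\operatorname{diam}X$ is good. No $\Theta<\frac15\min_x\mu_x\cdot\min_{x\ne y}|x-y|$ is good, because then $r_\Theta(x)\le\Theta/\mu_x$ forces $\mathcal N(\Theta)=X$.

Bisection over the powers of two therefore finds, in $O(\log\log\gamma)$ tests, a good $\Theta$ such that $\Theta/2$ is not good. This $\Theta$ is less than $400\sqrt k\,\theta$, which proves the error bound.

**Complexity.** Computing all distances and sorting each row costs $O(N^2d+N^2\log N)$. Each set $\mathcal N(\sigma)$ then costs $O(N^2)$, and each test uses $O(\log 2n)$ of them. Steps 3 and 4 cost $O(N^2)$ in expectation. ∎
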